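# A criterion for the robustness of equality-constrained minimization with Weibull matrices, arbitrary norms, and redundant dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n$-dimensional vector $\mathbf f$ from $m$ measurements $\mathbf y=A\mathbf f+\mathbf e$ by minimizing a norm under the constraint $A\mathbf z=\mathbf y$. Foucart proved stability and robustness for the $\ell_1$-norm and Weibull matrices, and asked about frames. We treat every norm. The entries of $A$ are i.i.d. and symmetric, with tails at least Gaussian and $\ln n$ moments of polynomial growth, and $m$ lies between a power of $\ln n$ and a small multiple of $n$. With exponentially high probability, the amplification of $\mathbf e$ is at most a constant times a deterministic ratio defined by Gaussian widths. Conversely, bounded amplification with such probability, for all numbers of rows comparable to $m$, forces this ratio to be bounded. As an application, the Euclidean error estimate of the basis case holds for all equal-norm tight frames. For general tight frames with $N$ vectors it holds with an extra factor $\sqrt{N/n}$, and this dependence on the redundancy is optimal.

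*Key words:* compressive sensing, quotient property, Weibull random variables, frames, Gaussian width.

## 1 Background and New Contributions

Let $\mathbb K=\mathbb R$ or $\mathbb C$. A signal $\mathbf f\in\mathbb K^n$ is observed through $\mathbf y=A\mathbf f+\mathbf e$, where $A\in\mathbb R^{m\times n}$ and nothing is known about $\mathbf e\in\mathbb K^m$. Given a norm $\|\cdot\|$ on $\mathbb K^n$, we consider
$$\Lambda(\mathbf y):=\operatorname*{argmin}_{\mathbf z\in\mathbb K^n}\|\mathbf z\|\quad\text{subject to }A\mathbf z=\mathbf y .$$
Our error bounds hold for every minimizer.

Take first the $\ell_1$-norm, and let $\sigma_s(\mathbf f)_1$ be the $\ell_1$-distance from $\mathbf f$ to the $s$-sparse vectors. Extending Wojtaszczyk's Gaussian result [24], Foucart [7, Theorem 2] treated Weibull matrices with exponent $1\le r\le2$. He showed that, with probability at least $1-3\exp(-cm)$, all $\mathbf f$ and $\mathbf e$ satisfy
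$$\|\mathbf f-\Lambda(A\mathbf f+\mathbf e)\|_p\le \frac{C}{s^{1-1/p}}\sigma_s(\mathbf f)_1+Cs_*^{1/p-1/2}\|\mathbf e\|_2,\qquad1\le p\le2, \tag{1}$$
provided $n\ge Cm$ and $s\le cs_*$, where $s_*:=m/\ln(en/m)$.

Krahmer, Kümmerle, and Rauhut [11, Theorem 8(b)] extended (1) to the following class. Let $\gamma$ be a standard normal variable and put $\Psi(x):=\Pr(|\gamma|>x)$. We call $A=m^{-1/2}\Xi$ *admissible* if the entries of $\Xi$ are independent copies of a symmetric variable $\xi$ of variance one such that, for some $\delta,\lambda>0$ and $\alpha\ge1$,
$$\Pr(|\xi|>x)\ge\Psi(x/\delta)\quad(x>0),\qquad \|\xi\|_{L_p}\le\lambda p^\alpha\quad(2\le p\le\ln n). \tag{2}$$
Weibull matrices with $1\le r\le2$ are admissible with $\delta=1/4$ and $\lambda=\alpha=1$. Unless stated otherwise, constants depend only on $\delta,\lambda,\alpha$, and the letters $c,C$ may change value. As in [11], we work in the range
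$$C_0(\ln n)^{2\alpha-1}\le m\le n/C_0, \tag{3}$$
with $C_0$ sufficiently large. The geometric part of [11] was generalized further in [9].

These works use the independence of the coordinates of $A^{\mathsf T}\mathbf u$ to bound their maximum from below. That argument does not apply to the coefficients of $A^{\mathsf T}\mathbf u$ in a redundant frame. The frame results of [4] and [7, Theorem 1] require a known bound on $\|\mathbf e\|_2$, and [7] asks whether (1) extends to frames.

For general norms, Chinot, Löffler, and van de Geer [6] bound the error using a local complexity and the quantity $\|\Lambda(\mathbf e)\|$, which they estimate in particular examples. For Gaussian matrices, this quantity is controlled by the Dvoretzky–Milman theorem; see also [19]. The non-Gaussian version of that theorem in [1] uses products of random matrices. The general-norm results of [2, 12] concern random errors and subgaussian matrices.

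Our main theorem gives a criterion for every norm and every admissible distribution. Let $\mathbf g\in\mathbb K^n$ have independent standard normal real coordinates ($2n$ of them if $\mathbb K=\mathbb C$), and set
$$T_t:=\{\mathbf x:\|\mathbf x\|\le t,\ \|\mathbf x\|_2\le1\},\qquad h_t(\mathbf z):=\max_{\mathbf x\in T_t}\Re\langle\mathbf z,\mathbf x\rangle,\qquad w(t):=\mathbb E\,h_t(\mathbf g).$$
For $0<k\le n-1$, let $t(k)$ be the smallest $t$ with $w(t)^2=k$. With constants $0<c_-<1<c_+$ fixed in Section 3, put
$$t_-:=t(c_-m),\qquad t_+:=t(c_+m),\qquad \Gamma_m:=t_+/t_- .$$
The role of the sparsity defect is played by
$$\varsigma_t(\mathbf f):=\sup_{\mathbf v\in\mathbb K^n}\Big\{\frac{\|\mathbf f\|+\|\mathbf v\|-\|\mathbf f+\mathbf v\|}{2}-\frac t4\|\mathbf v\|_2\Big\}.$$
It always lies in $[0,\|\mathbf f\|]$. For the $\ell_1$-norm, it is at most $\sigma_s(\mathbf f)_1$ when $s\le t^2/16$.

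**Theorem 1.** Let $\|\cdot\|$ be any norm on $\mathbb K^n$ and let $A$ be admissible. There are constants $c_1,D,L>0$, independent of the norm, with the following properties.

(a) Assume (3). With probability at least $1-3\exp(-c_1m)$, the matrix $A$ is surjective and, for all $\mathbf f$ and $\mathbf e$, the error $\mathbf v=\Lambda(A\mathbf f+\mathbf e)-\mathbf f$ satisfies
$$\max\Big\{\frac{\|\mathbf v\|}{t_-},\|\mathbf v\|_2\Big\}\le\frac{4\,\varsigma_{t_-}(\mathbf f)}{t_-}+D\,\Gamma_m\|\mathbf e\|_2. \tag{4}$$

(b) Conversely, let $c'>0$ and $D'\ge1$. Suppose that, for each integer $m'\in[m/L,Lm]$, the $m'\times n$ matrix built from $\xi$ has the following property with probability at least $1-3\exp(-c'm')$: every $\mathbf e\in\mathbb K^{m'}$ admits a minimizer with $\|\Lambda(\mathbf e)\|_2\le D'\|\mathbf e\|_2$. Then
$$\Gamma_m\le\exp(C'D'^2),$$
provided $C'D'^2(\ln n)^{2\alpha-1}\le m\le n/C'$. Here $C'$ depends only on $\delta,\lambda,\alpha,c'$.

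Thus, up to constants and to the ends of the range of $m$, robustness is equivalent to the doubling condition $t(2k)\le Ct(k)$. This condition does not involve the distribution of the entries. For Gaussian matrices, part (a) can be assembled from known arguments. The new points are its validity under (2) and the converse.

The second theorem answers the question of [7]. Let $B\in\mathbb K^{n\times N}$ have columns $\mathbf b_l$, and let $B'$ be any right inverse of $B$, with rows $\mathbf b'_l$. Set
$$\kappa:=\|B\|_{2\to2}\|B'\|_{2\to2},\qquad\mu:=\max_l\|\mathbf b_l\|_2,\qquad\nu:=\frac1n\sum_{l=1}^N\|\mathbf b_l'\|_2,\qquad\beta:=\mu\nu .$$

**Theorem 2.** Let $\|\mathbf z\|=\|B'\mathbf z\|_1$, let $A$ be admissible, and assume (3). The number $s_B:=t_-^2/(16\|B'\|_{2\to2}^2)$ satisfies
$$\frac{c\,m}{\mu^2\|B'\|_{2\to2}^2\ln(e\kappa n/m)}\le s_B\le C\,\frac{mN}{n}. \tag{5}$$
With probability at least $1-3\exp(-c_1m)$, for all $\mathbf f,\mathbf e$, all integers $1\le s\le s_B$, and all $1\le p\le2$,
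$$\|B'(\mathbf f-\Lambda(A\mathbf f+\mathbf e))\|_p\le\frac{4\,\sigma_s(B'\mathbf f)_1}{s^{1-1/p}}+C\beta\sqrt{\ln(e\kappa)}\,\|B'\|_{2\to2}\,s_B^{1/p-1/2}\|\mathbf e\|_2. \tag{6}$$

For $B=\mathrm{Id}$ one has $s_B\asymp s_*$. Theorem 2 then reduces to (1) and to the equality-constrained case of [11, Theorem 8(b)].

For a tight frame, meaning $BB^*=\mathrm{Id}$, we take $B'=B^*$, so that $\kappa=1$ and $\beta\le\sqrt{N/n}$. If the frame vectors have equal norms, then $\beta=1$ and
$$\|\mathbf f-\Lambda(A\mathbf f+\mathbf e)\|_2\le\frac{4\,\sigma_s(B^*\mathbf f)_1}{\sqrt s}+C\|\mathbf e\|_2\qquad\text{for }s\le c\,\frac Nn\,\frac{m}{\ln(en/m)}.$$
Proposition 12 shows that the factor $\beta$ cannot be dropped for general tight frames.

Section 2 reduces (4) to two properties of $A$. Section 3 establishes them and proves the converse. Its main tool is a lower deviation inequality for norms that needs no moment assumption (Lemma 6). Section 4 deals with dictionaries.

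## 2 Two Sufficient Properties

The function $h_t$ is a norm bounded by $\|\cdot\|_2$. Homogeneity and the Gaussian Poincaré inequality give
$$|\langle\mathbf z,\mathbf x\rangle|\le h_t(\mathbf z)\max\{\|\mathbf x\|/t,\|\mathbf x\|_2\},\qquad \mathbb E\,h_t(\mathbf g)^2\le w(t)^2+1. \tag{7}$$
The function $w$ is continuous and nondecreasing, it tends to $0$ at $0$, and $w(t)^2\ge n-1$ for large $t$. Hence $t(k)$ is well defined.

**Definition 3.** The matrix $A$ has the *robust null space property* with constants $(t,\tau)$ if
$$\|\mathbf v\|_2\le\max\{\|\mathbf v\|/t,\ \tau\|A\mathbf v\|_2\}\qquad\text{for all }\mathbf v\in\mathbb K^n.$$
It has the *quotient property* with constant $t'$ if every $\mathbf e\in\mathbb K^m$ equals $A\mathbf v$ for some $\mathbf v$ with $\|\mathbf v\|\le t'\|\mathbf e\|_2$.

The first property is called the robust width property in [3]. The next argument follows the pattern of [24, 7, 6].

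**Proposition 4.** If $A$ has both properties, then $\mathbf v=\Lambda(A\mathbf f+\mathbf e)-\mathbf f$ satisfies
$$\max\{\|\mathbf v\|/t,\|\mathbf v\|_2\}\le4\varsigma_t(\mathbf f)/t+(2t'/t+\tau)\|\mathbf e\|_2 .$$

*Proof.* We have $A\mathbf v=\mathbf e$. Minimality and the quotient property give $\|\mathbf f+\mathbf v\|\le\|\mathbf f\|+t'\|\mathbf e\|_2$. Therefore
$$\|\mathbf v\|\le t'\|\mathbf e\|_2+2\varsigma_t(\mathbf f)+\tfrac t2\|\mathbf v\|_2\le(t'+\tfrac{t\tau}2)\|\mathbf e\|_2+2\varsigma_t(\mathbf f)+\tfrac12\|\mathbf v\|.$$
This bounds $\|\mathbf v\|$. A second use of the robust null space property bounds $\|\mathbf v\|_2$. $\square$

## 3 Minimization of an Arbitrary Norm

This section proves Theorem 1. Throughout, $A$ is admissible and $\ln n\ge4$. The rows of $\Xi$ are denoted $\boldsymbol\xi_i$, and the $\varepsilon_i$ are independent random signs.

### 3.1 Auxiliary Lemmas

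We use two contraction principles, valid for any norm $h$ [15, Theorem 4.4 and Lemma 4.6].

* **(C1)** If $a_i\in[-1,1]$, then $\mathbb Eh(\sum a_i\varepsilon_i\mathbf x_i)\le\mathbb Eh(\sum\varepsilon_i\mathbf x_i)$ and $\Pr(h(\sum a_i\varepsilon_i\mathbf x_i)>x)\le2\Pr(h(\sum\varepsilon_i\mathbf x_i)>x)$. For complex $|a_i|\le1$, the first inequality holds with a factor $2$.
* **(C2)** Let $(\eta_i)$ and $(\zeta_i)$ be sequences of independent symmetric real variables, and let $K\ge1$. If $\Pr(|\eta_i|>x)\le K\Pr(|\zeta_i|>x)$ for all $i$ and $x>0$, then $\mathbb Eh(\sum\eta_i\mathbf x_i)\le K\,\mathbb Eh(\sum\zeta_i\mathbf x_i)$.

We also note that $\mathbb Eh(\Re\mathbf g)\le\mathbb Eh(\mathbf g)\le2\,\mathbb Eh(\Re\mathbf g)$.

The first lemma compares averages of rows with Gaussian vectors. Its moment computation is the one used in [14].

**Lemma 5.** There is a constant $C_1\ge1$ such that, for $k\ge(\ln n)^{2\alpha-1}$ and every norm $h$, the vector $Z=k^{-1/2}\sum_{i\le k}\boldsymbol\xi_i$ satisfies $\mathbb Eh(Z)\le C_1\mathbb Eh(\mathbf g)$.

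*Proof.* Let $2\le p\le\ln n$. Latała's estimate for symmetric i.i.d. sums [13, Corollary 2] gives
$$\|\sqrt k\,Z_j\|_{L_p}\le C\sup_{2\le r\le p}\frac pr\Big(\frac kp\Big)^{1/r}\|\xi\|_{L_r}\le C\lambda\sqrt{kp}\sup_{2\le r\le p}r^{\alpha-1}\Big(\frac kp\Big)^{1/r-1/2}.$$
Since $k/p\ge r^{2\alpha-2}$, the last supremum is at most $e^{\alpha-1}$. Thus $\|Z_j\|_{L_p}\le K\sqrt p$ for a constant $K$.

Put $H=e^2K\sqrt{\ln n}$. Markov's inequality gives $\Pr(|Z_j|>e^2K\sqrt p)\le e^{-2p}$ in the same range of $p$. Consequently,
$$\Pr(|Z_j|1_{|Z_j|\le H}>x)\le C\,\Psi(x/(e^2K))\qquad\text{for all }x>0,$$
and (C2) handles the truncated vector. For the remainder, $\mathbb E|Z_j|1_{|Z_j|>H}\le Hn^{-2}$, and each canonical basis vector has $h$-norm at most $2\mathbb Eh(\mathbf g)$. The remainder therefore contributes at most $(2H/n)\mathbb Eh(\mathbf g)\le C\,\mathbb Eh(\mathbf g)$. $\square$

The second lemma replaces Gaussian concentration. For $\mathbf y\in\mathbb K^n$ and independent standard normal variables $\gamma_j$, define
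$$X(\mathbf y):=(\theta_jy_j)_{j\le n},\qquad\theta_j:=\operatorname{sgn}(\gamma_j)\min\{1,|\gamma_j|/|y_j|\},$$
where the minimum equals $1$ if $y_j=0$. Thus $|X(\mathbf y)_j|=\min\{|y_j|,|\gamma_j|\}$.

**Lemma 6.** Let $h\le\|\cdot\|_2$ be a norm. Let $Y\in\mathbb K^n$ have independent symmetric coordinates and be independent of $(\gamma_j)$. With $\omega:=\mathbb Eh(X(Y))$,
$$\Pr(h(Y)\le\omega/2)\le2\exp(-\omega^2/144).$$

*Proof.* Write $F(\mathbf y):=\mathbb E_\gamma h(X(\mathbf y))$, and let $\circ$ denote the entrywise product.

*Step 1: signs.* Fix $\mathbf y$ and $\ell\ge0$. Suppose that $S=\{\boldsymbol\varepsilon\in\{\pm1\}^n:h(\boldsymbol\varepsilon\circ\mathbf y)\le\ell\}$ has uniform measure at least $e^{-k}$. We claim that
$$F(\mathbf y)\le\ell+2\sqrt k. \tag{8}$$
We use Marton's sequential coupling [18], after relabeling the coordinates so that $|y_1|\ge\dots\ge|y_n|$.

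Let $\boldsymbol\varepsilon$ be uniform on $\{\pm1\}^n$. Given $\varepsilon_1',\dots,\varepsilon'_{j-1}$, let $b_j$ be the average of the $j$th coordinate over the elements of $S$ with this prefix. Using fresh randomness, set $\varepsilon_j'=\operatorname{sgn}b_j$ with probability $|b_j|$, and $\varepsilon_j'=\varepsilon_j$ otherwise. Then $\boldsymbol\varepsilon'$ is uniform on $S$. The chain rule for relative entropy and Pinsker's inequality give $\sum_j\mathbb Eb_j^2\le2k$.

Define
$$z_j(\boldsymbol\varepsilon):=\mathbb E[\varepsilon_j-\varepsilon_j'\mid\boldsymbol\varepsilon]=\mathbb E\big[|b_j|\varepsilon_j-b_j\mid\boldsymbol\varepsilon\big].$$
This function depends only on $\varepsilon_1,\dots,\varepsilon_j$. It has mean zero because $S=-S$. Since $b_j$ is independent of $\varepsilon_j$, Jensen's inequality gives $\sum_j\mathbb Ez_j^2\le2\sum_j\mathbb Eb_j^2\le4k$.

For every $\boldsymbol\varepsilon$, the point $\boldsymbol\varepsilon-\mathbf z(\boldsymbol\varepsilon)$ lies in the convex hull of $S$. Extend $\mathbf z$ multilinearly to $[-1,1]^n$. This extension averages the values at the vertices, so
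$$h\big((\boldsymbol\theta-\mathbf z(\boldsymbol\theta))\circ\mathbf y\big)\le\ell\qquad\text{for all }\boldsymbol\theta\in[-1,1]^n.$$

Now take the random vector $\boldsymbol\theta$ that defines $X(\mathbf y)$. Its coordinates are independent and centered, with $\mathbb E\theta_i^2\le1$. Because of the ordering, $|y_j|^2\mathbb E\theta_i^2\le1$ whenever $i\le j$. The Walsh expansion of $z_j$ therefore gives
$$|y_j|^2\,\mathbb Ez_j(\boldsymbol\theta)^2=|y_j|^2\sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}\widehat z_j(I)^2\prod_{i\in I}\mathbb E\theta_i^2\le\mathbb Ez_j(\boldsymbol\varepsilon)^2 .$$
Hence $F(\mathbf y)\le\ell+\mathbb E\|\mathbf z(\boldsymbol\theta)\circ\mathbf y\|_2\le\ell+2\sqrt k$, which is (8).

*Step 2: magnitudes.* We may assume that $\Pr(h(Y)\le\omega/2)$ is positive, and we write it as $2e^{-k}$. The vectors $Y$ and $\boldsymbol\varepsilon\circ Y$ have the same law. Hence the hypothesis of Step 1, with $\mathbf y=Y$ and $\ell=\omega/2$, holds with probability at least $e^{-k}$. The set $E=\{F\le\omega/2+2\sqrt k\}$ thus satisfies $\Pr(Y\in E)\ge e^{-k}$.

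Let $d(\mathbf y)$ be the infimum of $(\sum_j\pi\{\mathbf y':y_j'\ne y_j\}^2)^{1/2}$ over finitely supported probability measures $\pi$ on $E$. Talagrand's inequality [22, Theorem 4.1.1] states that $\mathbb E\exp(d(Y)^2/4)\le1/\Pr(Y\in E)$. Hence $\mathbb Ed(Y)\le2\sqrt k$.

The $j$th coordinate of $X(\mathbf y)-\int X(\mathbf y')\,d\pi(\mathbf y')$ has modulus at most $2|\gamma_j|\,\pi\{y_j'\ne y_j\}$. By convexity of $h$, it follows that $F(\mathbf y)\le\omega/2+2\sqrt k+2d(\mathbf y)$. Taking expectations gives $\omega\le\omega/2+6\sqrt k$, that is, $k\ge\omega^2/144$. $\square$

The third lemma deals with exceptionally large rows. The use of weights with a controlled product comes from Rebrova and Tikhomirov [21] and Livshyts [16]. The sequential choice below works for any norm.

**Lemma 7.** For a norm $h$, let $R(\mathbf x_1,\dots,\mathbf x_m):=\mathbb E_\varepsilon h(\sum_i\varepsilon_i\mathbf x_i)$. There are weights $a_i\in(0,1]$, depending on $\Xi$, such that
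$$R(a_1\boldsymbol\xi_1,\dots,a_m\boldsymbol\xi_m)\le\mathbb ER(\boldsymbol\xi_1,\dots,\boldsymbol\xi_m)\quad\text{almost surely},\qquad\mathbb E\prod_ia_i^{-1}\le2^m .$$

*Proof.* Given the first $i-1$ rows and weights, let
$$\phi_i(\mathbf x):=\mathbb E_{\boldsymbol\xi_{i+1},\dots,\boldsymbol\xi_m}R(a_1\boldsymbol\xi_1,\dots,a_{i-1}\boldsymbol\xi_{i-1},\mathbf x,\boldsymbol\xi_{i+1},\dots,\boldsymbol\xi_m).$$
This function is convex and even, so $\Delta:=\phi_i(\boldsymbol\xi_i)-\phi_i(0)\ge0$. Let $\bar\Delta$ be the mean of $\Delta$ over $\boldsymbol\xi_i$. Put $a_i=1$ if $\Delta\le\bar\Delta$, and $a_i=\bar\Delta/\Delta$ otherwise.

The conditional mean of $a_i^{-1}$ is at most $2$, which yields the second claim. Convexity gives
$$\phi_i(a_i\boldsymbol\xi_i)\le\phi_i(0)+\bar\Delta=\mathbb E_{\boldsymbol\xi_i}\phi_i(\boldsymbol\xi_i).$$
The right-hand side equals $\phi_{i-1}(a_{i-1}\boldsymbol\xi_{i-1})$ for $i>1$, and $\mathbb ER$ for $i=1$. The first claim follows by induction. $\square$

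### 3.2 Proof of the Robust Null Space Property

This step is an application of Mendelson's small-ball method. Part (ii) is needed for the converse.

**Proposition 8.** There are constants $c_-,c_1\in(0,1)$ and $\tau\ge1$ such that, if $m\ge(\ln n)^{2\alpha-1}$ and $w(t)^2\le c_-m$, then:

(i) with probability at least $1-e^{-c_1m}$, the matrix $A$ has the robust null space property with constants $(t,\tau)$;

(ii) with probability at least $7/8-e^{-c_1m}$, every solution of $A\mathbf v=m^{-1/2}(1,\dots,1)$ satisfies $\|\mathbf v\|\ge t$.

*Proof.* Let $E=\{\Re\mathbf x:\mathbf x\in T_t,\ \|\Re\mathbf x\|_2^2\ge1/2\}$ and $Z=m^{-1/2}\sum_i\boldsymbol\xi_i$. By the Paley–Zygmund inequality,
$$\Pr(|\langle\boldsymbol\xi_1,\mathbf u\rangle|\ge1/2)\ge q:=\frac1{4\max\{3,\lambda^44^{4\alpha}\}}\qquad\text{for all }\mathbf u\in E.$$
By [23, Proposition 5.1], with probability at least $1-e^{-x^2/2}$,
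$$\inf_{\mathbf u\in E}\|\Xi\mathbf u\|_2\ge\frac{q\sqrt m}4-2\,\mathbb E\sup_{\mathbf u\in E}\langle Z,\mathbf u\rangle-\frac x4 .$$
Lemma 5 bounds the expectation by $C_1\sqrt{c_-m}$. Choose $c_-$ with $C_1\sqrt{c_-}\le q/128$, and take $x=q\sqrt m/4$ and $\tau=8/q$. Then $\|A\mathbf u\|_2\ge1/\tau$ on $E$.

If $\|\mathbf v\|_2=1>\|\mathbf v\|/t$, then $\Re\mathbf v$ or $\Im\mathbf v$ belongs to $E$, so $\|A\mathbf v\|_2\ge1/\tau$. This proves (i).

For $\mathbf u=m^{-1/2}(1,\dots,1)$ we have $A^{\mathsf T}\mathbf u=Z/\sqrt m$. Markov's inequality gives $h_t(A^{\mathsf T}\mathbf u)\le1/(2\tau)$ with probability at least $7/8$. If (i) also holds and $A\mathbf v=\mathbf u$, then (7) yields
$$1=\langle\mathbf v,A^{\mathsf T}\mathbf u\rangle\le\frac1{2\tau}\max\{\|\mathbf v\|/t,\tau\}.$$
This proves (ii). $\square$

### 3.3 Proof of the Quotient Property

**Proposition 9.** There is a constant $c_+>1$ such that, if $m\ge(\ln n)^{2\alpha-1}$ and $w(t)^2\ge c_+m$, then $A$ has the quotient property with constant $t$ with probability at least $1-2e^{-m}$.

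*Proof.* Write $h=h_t$ and $w=w(t)$. The support function of $A(T_t)$ is $\mathbf u\mapsto h(A^{\mathsf T}\mathbf u)$. It is therefore enough to show that
$$h(\Xi^{\mathsf T}\mathbf u)\ge\sqrt m\qquad\text{whenever }\|\mathbf u\|_2=1, \tag{9}$$
since $A(T_t)$ then contains the Euclidean unit ball.

*A fixed vector.* Let $\|\mathbf u\|_2\ge1/2$ and $Y=\Xi^{\mathsf T}\mathbf u$. The coordinates of $Y$ are independent and symmetric. One of $\Re\mathbf u$ and $\Im\mathbf u$ has Euclidean norm at least $1/3$. By (2), the entries can be coupled with independent standard normal variables so that $|\xi_{ij}|\ge\delta|\gamma_{ij}|$. Applying (C1) conditionally on the magnitudes gives $\Pr(|Y_j|>x)\ge\frac12\Psi(3x/\delta)$. Since $\Psi$ is log-concave and $\Psi(0)=1$,
$$\Pr(|X(Y)_j|>x)\ge\tfrac12\Psi(x)\Psi(3x/\delta)\ge\tfrac12\Psi((1+3/\delta)x).$$
We remove the phases of the $X(Y)_j$ by (C1) and then apply (C2). This gives $\mathbb Eh(X(Y))\ge c_2w$, with $c_2=1/(8+24/\delta)$. By Lemma 6,
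$$\Pr\big(h(\Xi^{\mathsf T}\mathbf u)\le c_2w/2\big)\le2\exp(-c_2^2w^2/144). \tag{10}$$

*A deterministic net.* Put $\eta=c_2/(16C_1)$. For nonnegative integers $k_1,\dots,k_m$ with $\sum k_i\le4m$, consider the lattice in $\mathbb K^m$ whose $i$th coordinate has real and imaginary parts in $\eta m^{-1/2}2^{-k_i}\mathbb Z$. Let $\mathcal N$ consist of the points of all these lattices with Euclidean norm in $[1/2,2]$.

There are at most $2^{5m}$ lattices. A volume comparison with the ball of radius $3$ shows that each contributes at most $(13/\eta)^{2m}2^{8m}$ points. For $c_+$ large, (10) and a union bound thus show that, with probability at least $1-e^{-m}$,
$$h(\Xi^{\mathsf T}\mathbf u)>c_2w/2\qquad\text{for all }\mathbf u\in\mathcal N. \tag{11}$$

*Approximation.* By Markov's inequality, the weights of Lemma 7 satisfy $\prod a_i^{-1}\le(2e)^m$ with probability at least $1-e^{-m}$. Fix $\Xi$ for which this and (11) hold. The integers $k_i=\lceil\log_2a_i^{-1}\rceil$ then have sum at most $4m$.

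Given a unit vector $\mathbf u$, we use random rounding, as in [16]. Round each real coordinate independently to an adjacent lattice value, preserving its mean. The resulting vector $\tilde{\mathbf u}$ lies within $\sqrt2\eta\le1/2$ of $\mathbf u$, so it belongs to $\mathcal N$. Symmetrization and (C1), applied to real and imaginary parts, together with Lemmas 7 and 5, give
$$\mathbb E_{\tilde{\mathbf u}}h(\Xi^{\mathsf T}(\tilde{\mathbf u}-\mathbf u))\le\frac{4\eta}{\sqrt m}R(a_1\boldsymbol\xi_1,\dots,a_m\boldsymbol\xi_m)\le4\eta C_1w=\frac{c_2w}4 .$$
Combined with (11), this yields $h(\Xi^{\mathsf T}\mathbf u)\ge c_2w/4$. For $c_+$ large, (9) follows. $\square$

Theorem 1(a), with $D=2+\tau$, now follows from Propositions 4, 8(i), and 9.

### 3.4 Necessity of the Doubling Condition

The idea is that robustness lets us delete a fixed fraction of the rows while changing the quotient constant by a bounded factor only.

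*Proof of Theorem 1(b).* Constants may now also depend on $c'$. Put
$$m_0=\lfloor c_-m/c_+\rfloor,\qquad L=4c_+/c_-,\qquad R_0=4(c_+/c_-)^2.$$
Let $b=\lceil4R_0/\min\{c',1\}\rceil$ and $J=\lceil C_2D'^2\rceil$, where $C_2$ is chosen below. Take a multiple $\bar m$ of $bJ$ in $[c_+m/c_-,2c_+m/c_-]$. For $C'$ large, this is possible, $\bar m\le R_0m_0$, $m_0\ge2b$, and $[m_0/2,\bar m]\subseteq[m/L,Lm]$. Moreover, $m_0/2$ and $\bar m/J$ are both at least $(\ln n)^{2\alpha-1}$.

Let $\Xi$ have $\bar m$ rows. Split them into $J$ equal *groups* $G_l$, and split each group into *cells* of $b$ rows. For a union of cells $S$, let $\Xi_S$ be the corresponding submatrix and let $Q(S)$ be its smallest quotient constant. Put
$$Z_l:=\sup_{\mathbf x\in T_{t_+}}\sum_{i\in G_l}|\langle\boldsymbol\xi_i,\mathbf x\rangle|.$$
Separate real and imaginary parts, symmetrize, and remove the absolute values by the contraction inequality for Rademacher processes [15, Theorem 4.12]. Lemma 5 then gives
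$$\mathbb EZ_l\le C\big(\bar m/J+\sqrt{\bar m/J}\,w(t_+)\big)\le C\bar m/\sqrt J .$$

Consider the following statements, in which $S$ ranges over unions of cells.

1. If $|S|\ge m_0/2$, every system $\Xi_S\mathbf x=\mathbf e$ has a solution of minimal norm with $\|\mathbf x\|_2\le D'\sqrt{2/m_0}\,\|\mathbf e\|_2$.
2. If $m_0/2\le|S|\le m_0$, then $Q(S)\le t_-\sqrt{2/m_0}$.
3. $Q(\{1,\dots,\bar m\})\ge Q_0:=t_+/\sqrt{\bar m}$.
4. $J^{-1}\sum_lZ_l\le4\,\mathbb EZ_1$.

There are at most $2^{\bar m/b}$ unions of cells. By the hypothesis and Proposition 9, statements 1 and 2 fail with total probability at most $5\exp(-\min\{c',1\}m_0/4)<1/4$. Statements 3 and 4 each fail with probability at most $1/4$, by Proposition 8(ii) and Markov's inequality. We may therefore fix $\Xi$ satisfying all four.

Let $|S|>m_0$. By duality, there is a Euclidean unit vector $\mathbf u\in\mathbb K^S$ such that
$$|\langle\Xi_S\mathbf x,\mathbf u\rangle|\le\|\mathbf x\|/Q(S)\qquad\text{for all }\mathbf x. \tag{12}$$
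Let $H$ be the union of the $\lfloor|S|/(2b)\rfloor$ cells of $S$ on which $\mathbf u$ has the smallest Euclidean norm. Then
$$|H|\ge m_0/4,\qquad\|\mathbf u_H\|_2^2\le1/2,\qquad\|\mathbf u_H\|_\infty\le\sqrt{2b/m_0}.$$
By statement 4, the groups with $Z_l>32R_0\mathbb EZ_1$ contain at most $m_0/8$ rows in total. Hence some group with $Z_l\le C\bar m/\sqrt J$ meets $H$ in a set $I$ of size at least $m_0/(8J)$. The set $S'=S\setminus I$ is a union of cells with $|S'|>m_0/2$. We claim that
$$\min\{Q(S),Q_0\}\le4\min\{Q(S'),Q_0\}. \tag{13}$$

This is clear if $Q(S')>Q_0$. Otherwise, let $\mathbf x$ be the solution of $\Xi_{S'}\mathbf x=\mathbf u_{S'}$ given by statement 1. Then $\|\mathbf x\|\le Q(S')\le Q_0$, so $\mathbf x\in D'\sqrt{2/m_0}\,T_{t_+}$. It follows that
$$|\langle\Xi_S\mathbf x,\mathbf u\rangle|\ge\|\mathbf u_{S'}\|_2^2-\|\mathbf u_I\|_\infty D'\sqrt{2/m_0}\,Z_l\ge\frac12-\frac{CD'}{\sqrt J}\ge\frac14$$
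for $C_2$ large. Now (12) gives $Q(S)\le4Q(S')$, which proves (13).

Starting from all the rows, we reach a set of size in $(m_0/2,m_0]$ after at most $8R_0J$ such deletions. Statements 2 and 3 then give
$$t_+/\sqrt{\bar m}\le4^{8R_0J}\,t_-\sqrt{2/m_0}.$$
Thus $\Gamma_m\le\sqrt{2R_0}\,4^{8R_0J}\le\exp(C'D'^2)$. $\square$

## 4 Minimization with Redundant Dictionaries

To prove Theorem 2, it remains to estimate the deterministic quantities $t_-$ and $\Gamma_m$. We regard $\mathbb K^n$ as a real Euclidean space of dimension $d\in\{n,2n\}$, and projections are real-linear. Put $j_0=\lceil24c_+m\rceil$. We take $C_0$ in (3) large enough that $c_-m\ge1$ and $2j_0\le n$.

### 4.1 Auxiliary Lemmas

Let $h=h_{t_-}$ and $w=w(t_-)$. The gradient $\nabla h$ exists almost everywhere, is odd, and takes its values in $T_{t_-}$. Define
$$M:=\mathbb E[\nabla h(\mathbf g)\mathbf g^{\mathsf T}]=\mathbb E[h(\mathbf g)(\mathbf g\mathbf g^{\mathsf T}-\mathrm{Id})], \tag{14}$$
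where the equality is Gaussian integration by parts. This matrix is symmetric and has trace $w$. It is positive semidefinite, because each directional derivative of $h$ is nondecreasing in its own direction.

The matrix $M$ is familiar from the study of minimal mean width positions [8]. The smoothing in the next proof is inspired by the uses of the Ornstein–Uhlenbeck semigroup in Pisier's work on $K$-convexity [20] and in [5].

**Lemma 10.** Let $\|\cdot\|$ be any norm, and let $P$ be the orthogonal projection onto the span of $j_0$ leading eigenvectors of $M$. If $\operatorname{tr}(MP)\le w/2$, then $\Gamma_m\le24c_+/c_-$.

*Proof.* Put $\Pi=\mathrm{Id}-P$ and $\rho^2=c_-/(24c_+)$. The eigenvalues of $M\Pi$ are at most $w/j_0$, so $\|M\Pi\|_F^2\le w^2/j_0\le\rho^2$. With an independent copy $\mathbf g'$ of $\mathbf g$, define
$$V(\mathbf g):=\rho^{-1}\,\mathbb E_{\mathbf g'}\nabla h\big(\rho\Pi\mathbf g+(\mathrm{Id}-\rho^2\Pi)^{1/2}\mathbf g'\big).$$
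Then $\|V\|\le t_-/\rho$ pointwise.

Expand $\nabla h$ in Hermite polynomials, in coordinates adapted to $\Pi$. Its constant term vanishes, its linear term is $M\mathbf g$, and its $L_2$-norm is at most one. The passage to $V$ removes the terms involving a variable in the range of $P$, and multiplies the remaining terms of degree $k$ by $\rho^{k-1}$. Therefore
$$\mathbb E\,\Re\langle\mathbf g,V\rangle=\operatorname{tr}(M\Pi)\ge w/2,\qquad\mathbb E\|V\|_2^2\le\|M\Pi\|_F^2+\rho^2\le2\rho^2 .$$
With $t'=t_-/\rho^2$, (7) and the Cauchy–Schwarz inequality give
$$w^2/4\le(w(t')^2+1)\,\mathbb E\max\{\rho^2,\|V\|_2^2\}\le3\rho^2(w(t')^2+1).$$
Hence $w(t')^2\ge2c_+m-1\ge c_+m$, so $t_+\le t'$. $\square$

**Remark.** By (14), $M$ commutes with every Euclidean isometry that preserves $\|\cdot\|$. If these isometries act irreducibly, then $M$ is scalar and Lemma 10 applies. Under (3), the estimate (4) thus holds with $\Gamma_m\le24c_+/c_-$ for all norms invariant under permutations and sign changes, and for all unitarily invariant matrix norms.

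**Lemma 11.** Let $\|\mathbf z\|=\|B'\mathbf z\|_1$, and let $P$ be an orthogonal projection of rank $j$. If $\mathbb Eh_t(P\mathbf g)\ge\omega>0$, then
$$t\ge\frac{\omega}{6\mu\sqrt{\ln(4\kappa\sqrt j/\omega)}}.$$

*Proof.* Note that $\omega\le\sqrt j$, so the logarithm is positive. Put $\boldsymbol\zeta=B^*P\mathbf g$. Since $\langle P\mathbf g,\mathbf x\rangle=\langle\boldsymbol\zeta,B'\mathbf x\rangle$, for every $r>0$ we have
$$h_t(P\mathbf g)\le rt+\|B'\|_{2\to2}\Big(\sum_l|\zeta_l|^21_{|\zeta_l|>r}\Big)^{1/2}.$$
The Gaussian variables $\zeta_l$ satisfy
$$\Pr(|\zeta_l|>r)\le e^{-r^2/(2\mu^2)},\qquad\mathbb E|\zeta_l|^4\le3(\mathbb E|\zeta_l|^2)^2,\qquad\sum_l\mathbb E|\zeta_l|^2\le j\|B\|_{2\to2}^2.$$
The Cauchy–Schwarz inequality gives $\omega\le rt+2\kappa\sqrt j\,e^{-r^2/(8\mu^2)}$. It remains to choose $r^2=8\mu^2\ln(4\kappa\sqrt j/\omega)$. $\square$

### 4.2 Proof of the Estimates for Dictionaries

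*Proof of Theorem 2.* Lemma 11, with $P=\mathrm{Id}$ and $t=t_-$, gives the lower bound in (5).

Minkowski's inequality gives $\mathbb E\|B'\mathbf g\|_1^2\le d^2\nu^2$. Applying (7) with $\mathbf z=\mathbf x=\mathbf g$, we obtain
$$d^2\le(w(t)^2+1)(d^2\nu^2/t^2+d).$$
For $t=2\nu\sqrt{c_+m}$, and since $d\ge4c_+m$, this implies $w(t)^2\ge c_+m$. Thus
$$t_+\le2\nu\sqrt{c_+m}. \tag{15}$$
As $\nu\le\|B'\|_{2\to2}\sqrt{N/n}$, the upper bound in (5) follows.

Next we show that
$$\Gamma_m\le C\beta\sqrt{\ln(e\kappa)}. \tag{16}$$
We have $\beta\ge1$, because $n=\operatorname{tr}(B'B)\le n\mu\nu$. Hence (16) holds whenever Lemma 10 applies. Otherwise, the projection $P$ of that lemma satisfies
$$\mathbb Eh_{t_-}(P\mathbf g)\ge\operatorname{tr}(MP)>\sqrt{c_-m}/2.$$
Its rank is at most $Cm$, so Lemma 11 gives $t_-\ge c\sqrt m/(\mu\sqrt{\ln(e\kappa)})$. Together with (15), this proves (16).

The scalar inequality $|a|+|b|-|a+b|\le2\min\{|a|,|b|\}$ gives, for every $\mathbf v$,
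$$\tfrac12(\|\mathbf f\|+\|\mathbf v\|-\|\mathbf f+\mathbf v\|)\le\sigma_s(B'\mathbf f)_1+\sqrt s\,\|B'\|_{2\to2}\|\mathbf v\|_2 .$$
Thus $\varsigma_{t_-}(\mathbf f)\le\sigma_s(B'\mathbf f)_1$ for $s\le s_B$.

Put $W=4\sigma_s(B'\mathbf f)_1+D\Gamma_mt_-\|\mathbf e\|_2$. By (4), the reconstruction error $\mathbf v$ satisfies $\|B'\mathbf v\|_1\le W$ and $\|B'\mathbf v\|_2\le W/\sqrt{s_B}$. Hölder's inequality gives $\|B'\mathbf v\|_p\le Ws_B^{1/p-1}$. We obtain (6) from (16) and $t_-=4\|B'\|_{2\to2}\sqrt{s_B}$. $\square$

**Remark.** For $B=\mathrm{Id}$, (5) gives $s_B\ge cs_*$. In the other direction, testing on $k$-sparse unit vectors gives the standard bound $w(\sqrt k)^2\ge c\,k\ln(en/k)$, with $c$ absolute. We may assume that $c_-\le c$. The choice $k=\lceil s_*\rceil$ then shows that $t_-^2\le\lceil s_*\rceil$, so $s_B\asymp s_*$. Finally, the condition $1\le s\le cs_*$ of [7] forces $m\ge C_0\ln n$ when its constant is small enough. Hence Theorem 2 contains (1).

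### 4.3 Optimality

For $p=1$, the factor $s_B^{1/2}$ in (6) cannot be reduced for any dictionary. Indeed, by Proposition 8(ii), with probability at least $3/4$ some unit vector $\mathbf e$ satisfies $\|B'\Lambda(\mathbf e)\|_1\ge t_-=4\|B'\|_{2\to2}s_B^{1/2}$.

The next result shows that the linear dependence on $\beta$ is optimal in the worst case. By (16), so is the linear dependence on $\Gamma_m$ in (4).

**Proposition 12.** Fix a Weibull exponent $1\le r\le2$ and a sufficiently large integer $k$. For all $n\ge2m$, there is a tight frame with $N\le2kn$ and $\beta\asymp\sqrt k$ that has the following property. With probability tending to one as $m\to\infty$, there is a unit vector $\mathbf e$ for which every minimizer satisfies $\|\Lambda(\mathbf e)\|_2\ge c\sqrt k$. The constant $c$ is absolute.

*Proof.* Kashin's theorem [10] provides a real orthogonal matrix $U$ of order $n-m$ such that $\|\mathbf z\|_1+\|U\mathbf z\|_1\ge c\sqrt n\|\mathbf z\|_2$ for all $\mathbf z$. The complex case follows by separating real and imaginary parts.

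Let $B$ be block diagonal, with blocks $\mathrm{Id}_m$ and $(2k)^{-1/2}[\mathrm{Id},U^{\mathsf T},\dots,\mathrm{Id},U^{\mathsf T}]$, where the pair is repeated $k$ times. Then $BB^*=\mathrm{Id}$ and $\sqrt{k/2}\le\beta\le\sqrt{2k}$. For an absolute constant $c_3$,
$$\|(\mathbf x,\mathbf z)\|\ge\|\mathbf x\|_1+c_3\sqrt{kn}\,\|\mathbf z\|_2,\qquad\|(\mathbf x,0)\|=\|\mathbf x\|_1 .$$

Write $A=[A_1\ A_2]$ with $A_1$ square, and put $\theta=2\sqrt2/(c_3\sqrt k)$, which is less than $1$ for large $k$. By the Marchenko–Pastur theorem [17], the empirical distribution of the singular values of $A_1$ converges to the quarter-circle law on $[0,2]$. With probability tending to one, $A_1$ therefore has a singular value $\theta'\in[\theta,2\theta]$. Let $\mathbf e$ be a corresponding unit left singular vector. It is independent of $A_2$, so Chebyshev's inequality gives $\|A_2^{\mathsf T}\mathbf e\|_2\le\sqrt{2n/m}$ with probability tending to one.

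The system $A_1\mathbf x=\mathbf e$ has a solution of $\ell_1$-norm at most $\sqrt m/\theta$. Every minimizer $(\mathbf x,\mathbf z)$ thus satisfies $c_3\sqrt{kn}\|\mathbf z\|_2\le\sqrt m/\theta$, which gives $|\langle A_2\mathbf z,\mathbf e\rangle|\le1/2$. Consequently,
$$\tfrac12\le|\langle A_1\mathbf x,\mathbf e\rangle|\le2\theta\|\mathbf x\|_2,$$
and $\|\mathbf x\|_2\ge1/(4\theta)=c\sqrt k$. $\square$
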